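# A Kinematic Formula for Deep ReLU Networks: Masked Linear Bounds for Every Convex Specification

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying a ReLU network means deciding whether some admissible input produces an unsafe output. Replacing every ReLU by a fixed 0/1 mask makes this question convex, but the answer can be wrong. Such a surrogate was proposed as a bound in expectation for one output of a Gaussian Affine-ReLU-Affine block. In this paper, we compare the whole graph of a deep network with the graph of its surrogate. We assume only that the law of the parameters is unchanged by flipping the signs at any one neuron. We prove that, for every convex specification, the network is violated with at most the probability that the surrogate is. This holds for all widths, depths and numbers of outputs, with no error term. Moreover, the surrogate's probability equals the expected Euler characteristic of the network's set of counterexamples. For Gaussian weights, we obtain a closed-form kinematic formula at finite width, and an escape-through-a-mesh theorem that does not depend on the architecture. As an application, an $\ell_\infty$ attack of small relative size $r$ on $n$ inputs can dictate at most $(4/\pi+o(1))r^2n$ output signs, and this constant is optimal.

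## 1 Introduction

Exact verification of ReLU networks is NP-hard (Katz et al., 2017), and cheap certificates such as interval bound propagation (IBP) are loose (Gowal et al., 2018). Alsubaihi et al. (2019) proposed expected tight bounds (ETB), which replace the ReLUs by masks and ask for validity only on average over random weights. Their theorem concerns one hidden layer and one output. However, the object of interest is the joint output set of a deep network. Reaching a target class, forcing a ranking and matching a feature vector each constrain many outputs at once. Intervals for the separate outputs do not decide such questions.

The available theory of deep random networks restricts either the architecture or the question. Near-linearity around an input is known at constant depth (Bartlett et al., 2021; Montanari & Wu, 2023). The sharp Lipschitz estimates of Dirksen et al. (2025) need a width of at least the input dimension times a polynomial in the depth. Finite-width computations exist for integrals of local quantities, such as lengths, volumes and activation boundaries (Hanin & Rolnick, 2019; Hanin et al., 2022; Özkan & Hirsch, 2026). The existence of a counterexample is not a quantity of this kind.

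For random linear maps, that existence question is answered by integral geometry (Gordon, 1988; Amelunxen et al., 2014). For smooth Gaussian fields, the Gaussian kinematic formula gives the expected Euler characteristic of an excursion set (Taylor, 2006). This approximates the excursion probability at high levels (Taylor et al., 2005). Finite ReLU networks are neither smooth nor Gaussian. The Euler characteristic can also mislead: it predicts the wrong injectivity threshold for a ReLU layer (Maillard et al., 2023).

We prove a kinematic formula for finite ReLU networks (Theorems 2 and 3). Our main result (Theorem 1) shows that, for convex specifications, the expected Euler characteristic is always an upper bound on the probability of a violation. Upper bounds from linear integral geometry therefore transfer to deep networks without loss (Theorems 4 and 5).

Several ingredients have a history. Averaging over signs goes back to Wendel (1962). Hanin & Nica (2020) used it to identify the Jacobian at one input with a randomly masked matrix product. When the unsafe outputs form a half-space, our comparison can also be proved one neuron at a time, in the manner of the contraction principle (Ledoux & Talagrand, 1991). That argument uses the order of the real line. Our contribution is the general case, which rests on a rank inequality (Lemma 1) in the tradition of linear algebra proofs for set systems (Frankl & Pach, 1983).

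## 2 Methodology

### 2.1 Masked Linear Surrogates

We consider networks $g:\mathbb R^n\to\mathbb R^m$ with $N$ neurons, listed in order of evaluation:
$$
z_i=w_i^\top x+b_i+\sum_{j<i}c_{ij}h_j,\qquad h_i=\max(z_i,0),\qquad g(x)=Sx+b_0+\sum_{i=1}^N a_ih_i. \tag{1}
$$
Here $a_i\in\mathbb R^m$, and $\theta$ denotes all the parameters. This form covers fully-connected and residual networks.

Given a mask $M\in\{0,1\}^N$, replacing each ReLU by $h_i=M_iz_i$ produces an affine map $\tilde g_M$. ETB sets $M_i=1$ when an upper bound on $z_i$ over the input box is non-negative. We instead use
$$
\tilde g=\tilde g_M,\qquad M\text{ uniform on }\{0,1\}^N\text{ and independent of }\theta .
$$
Proposition 1 below shows that, in law, this is the same as reading the mask at the center of the box.

A *specification* is a set $\Omega\subseteq\mathbb R^n\times\mathbb R^m$ of forbidden input-output pairs. Typically $\Omega=T\times K$, where $T$ is an input box and $K$ is a set of unsafe outputs. The *counterexamples* of a map $f$ form the set
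$$
X(f)=\{x:(x,f(x))\in\Omega\}.
$$
If $\Omega$ is convex, then so is $X(\tilde g)$. In contrast, $X(g)$ may have many components and holes. We write $\beta_0(X)$ for the number of connected components of $X$.

### 2.2 Bounds for Convex Specifications

To *flip* neuron $i$ is to negate its incoming weights, its bias and its outgoing weights. A flip generally changes the function $g$, but it changes none of the maps $\tilde g_M$. For $s\in\{0,1\}^N$, let $g_s$ be the network obtained by flipping the neurons with $s_i=1$.

**Assumption 1.** *The law of $\theta$ is invariant under flipping any one neuron.*

Independent symmetric weights and biases satisfy Assumption 1, and no moments are required. We first compare the $2^N$ flipped networks with the $2^N$ affine maps.

**Proposition 1.** *For every $\theta$ and $x$, the lists $(g_s(x))_s$ and $(\tilde g_M(x))_M$ agree up to order. Moreover, under Assumption 1, the surrogate whose mask is the activation pattern at a fixed input has the law of $\tilde g$. Here zero pre-activations are resolved by fair coins.*

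Thus, the graphs of the flipped networks are obtained by cutting the affine graphs into pieces and reassembling them. The pieces of a single affine graph are distributed among many networks. One might therefore expect more networks than affine maps to meet $\Omega$. The next proposition rules this out when $\Omega$ is convex.

**Proposition 2.** *For every $\theta$ and every set $\Omega$,*
$$
\#\{s:X(g_s)\ne\emptyset\}\le\sum_M\beta_0(X(\tilde g_M)),\qquad
\#\{M:X(\tilde g_M)\ne\emptyset\}\le\sum_s\beta_0(X(g_s)).
$$

**Theorem 1.** (Soundness for Convex Specifications) *Under Assumption 1, for every convex Borel set $\Omega$,*
$$
\mathbb P\big(X(g)\neq\emptyset\big)\le\mathbb P\big(X(\tilde g)\ne\emptyset\big). \tag{2}
$$
*For every semialgebraic $\Omega$, convex or not, $\mathbb P(X(g)\ne\emptyset)\le\mathbb E\,\beta_0(X(\tilde g))$.*

Theorem 1 bounds the probability of an event that is NP-hard to decide in general by the probability that a convex program is feasible. The latter can be estimated by sampling, and in Section 3 we compute it for Gaussian weights.

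Next, we identify what the surrogate measures about the network. Let $\chi=V_0$ be the Euler characteristic and let $V_1,\dots,V_n$ be the other intrinsic volumes, extended additively to finite unions of convex bodies.

**Theorem 2.** (Kinematic Identity) *Let $\Omega$ be closed and convex, with bounded projection onto the inputs. Under Assumption 1,*
$$
\mathbb E\,V_j(X(g))=\mathbb E\,V_j(X(\tilde g)),\qquad 0\le j\le n.
$$
*Furthermore,*
$$
\mathbb P\big(X(g)\ne\emptyset\big)\;\le\;\mathbb E\,\chi(X(g))\;=\;\mathbb P\big(X(\tilde g)\ne\emptyset\big)\;\le\;\mathbb E\,\beta_0(X(g)). \tag{3}
$$

The first inequality in (3) has no pointwise counterpart, since a nonempty set can have negative Euler characteristic. Equality holds in (2) whenever $X(g)$ is almost surely empty or contractible.

The following consequences need nothing beyond Assumption 1.

**Corollary 1.** *Under Assumption 1:*

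1. *For every Borel quasi-convex function $\omega(x,v)$, possibly taking the value $+\infty$, the variable $\inf_x\omega(x,g(x))$ stochastically dominates $\inf_x\omega(x,\tilde g(x))$.*
2. *The expected number of open orthants of $\mathbb R^m$ that $g$ reaches is at most $\sum_{i\le n}\binom mi$.*
3. *If all biases vanish, then for every $u>0$,*
$$
\mathbb P\Big(\max_{\|x\|_2=1}\|g(x)\|_2>u\Big)\le2\,\mathbb P\Big(\max_{\|x\|_2=1}\|\tilde g(x)\|_2>u\Big).
$$
*The same holds with $\min$ in place of $\max$ and $<u$ in place of $>u$.*

Part 1 covers the smallest perturbation, in any norm, that reaches a given class. It also covers the best cross-entropy loss of a targeted attack and the best feature-matching error. Part 2 says that the classical count for linear maps (Cover, 1965) bounds the average at every depth. Part 3 controls the network on the whole sphere by the extreme singular values of one matrix.

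## 3 Applications to Gaussian Networks

We now take fully-connected networks with $L\ge1$ hidden layers of arbitrary widths $k_1,\dots,k_L$. The weights into hidden layer $\ell$ are $\mathcal N(0,2/k_\ell)$, the output weights are $\mathcal N(0,1)$, and the biases are symmetric. All parameters are independent. Let $\kappa_j$ be the volume of the unit ball in $\mathbb R^j$, and define
$$
\mu_j(k)=\Big(\frac4k\Big)^{j/2}2^{-k}\sum_{b=j}^k\binom kb\frac{\Gamma\big(\frac{b+1}2\big)}{\Gamma\big(\frac{b-j+1}2\big)} .
$$

**Theorem 3.** (Kinematic Formula at Finite Width) *For nonempty compact convex sets $T\subset\mathbb R^n$ and $K\subset\mathbb R^m$,*
$$
\begin{aligned}
\mathbb E\,\mathrm{vol}_m\big(g(T)+K\big)&\le\int_{\mathbb R^m}\mathbb E\,\chi\big(T\cap g^{-1}(v-K)\big)\,dv\\
&=\sum_{j=0}^{\min(n,m)}\frac{j!\,\kappa_j}{(2\pi)^{j/2}}\,V_j(T)\,V_{m-j}(K)\prod_{\ell=1}^L\mu_j(k_\ell).
\end{aligned}
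$$
*Moreover, $\mu_j(k)\le\exp\big(-j(j-1)/(4k)\big)$.*

The architecture enters only through the factors $\mu_j\le1$. For example, let $T$ be a box of radius $\epsilon$, let $K$ be a Euclidean ball of radius $\rho$, and let all widths equal $k$. Then $V_j(T)=\binom nj(2\epsilon)^j$ and $V_{m-j}(K)=\binom mj\kappa_m\rho^{m-j}/\kappa_j$. With $R=\epsilon n\sqrt{2/\pi}$, we obtain
$$
\mathbb E\,\mathrm{vol}_m\big(g(T)+K\big)\le\kappa_m\sum_{j=0}^m\binom mjR^j\rho^{m-j}e^{-Lj(j-1)/(4k)}\le\kappa_m(R+\rho)^m .
$$
So at every resolution, the output set has no more expected volume than a ball of radius $R$. Depth only improves this bound.

Many specifications, such as class labels and rankings, are cones. For these the bound does not involve the architecture at all. For a convex cone $C$, let $v_i(C)$ be the conic intrinsic volumes of its closure. Let $\delta(C)=\sum_iiv_i(C)$ be its statistical dimension.

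**Theorem 4.** (Escape Through a Mesh at Every Depth) *Let all biases vanish. Let $T\subset\mathbb R^n$ and $K\subset\mathbb R^m$ be nonempty open convex cones that do not contain the origin. If $E$ is a uniformly random $n$-dimensional subspace of $\mathbb R^{n+m}$, then*
$$
\mathbb P\big(g(T)\cap K\ne\emptyset\big)\le\mathbb P\big(E\cap(T\times K)\ne\emptyset\big)=2\sum_{i\ge0}v_{m+1+2i}(T\times K). \tag{4}
$$
*In particular, if $\delta(T)+\delta(K)\le m-\lambda$ with $\lambda\ge0$, this probability is at most $4e^{-\lambda^2/(8m)}$.*

In words, the graph of a deep network meets $T\times K$ no more often than a random subspace of the same dimension does.

Finally, we show that this gives sharp thresholds. Let $B=[x_0-\epsilon\mathbf 1_n,x_0+\epsilon\mathbf 1_n]$, and let $r=\epsilon\sqrt n/\|x_0\|_2$ be its relative size. Fix a target in $\{\pm1\}^m$. Let $p$ be the probability that $\operatorname{sign}g(x)$ equals the target for some $x\in B$.

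**Theorem 5.** (Capacity of an $\ell_\infty$ Attack) *Let all biases vanish. Suppose that $m\to\infty$, $r\to0$ and $m/(r^2n)\to\alpha\in(0,\infty)$.*

1. *If $\alpha>4/\pi$, then there is $c(\alpha)>0$ such that eventually $p\le4e^{-c(\alpha)m}$, for all depths and widths.*
2. *If $\alpha<4/\pi$, $L$ is fixed and $r\log n\to0$, then $\liminf_{k_1,\dots,k_L\to\infty}p$ tends to $1$.*

Thus, the number of outputs that an attacker controls is at most linear in the input dimension. No choice of widths or depth raises the constant. The **Appendix** discusses the scope of Assumption 1 and contains all proofs.

## A Comments on Assumption 1

### A.1 Failure Examples

*Outgoing signs are needed.* Let $g(x)=\max(wx+b,0)$ on $\mathbb R$, with $w,b$ independent standard Gaussians. The network takes a positive value almost surely. Its surrogate does so with probability $1/2$.

*Neurons must flip separately.* Let $g(x)=\eta\max(\eta x_1,0)-\eta\max(\eta x_2,0)$ on $\mathbb R^2$, with a single random sign $\eta$. This is one convolutional channel on two pixels. The network always takes a positive value. Its surrogate $M_1x_1-M_2x_2$ does so with probability $3/4$.

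*Convexity is needed in (2).* Let $g(x)=\eta\max(\eta x,0)$ and $\Omega=\{|x|=1,\ |v|>1/2\}$. Then $X(g)$ is always nonempty, while $X(\tilde g)$ is nonempty with probability $1/2$. This example attains the factor $2$ in Corollary 1.

### A.2 Scope

Assumption 1 allows arbitrary magnitudes, sparsity patterns and dependence among the magnitudes. Indeed, any fixed network satisfies it after uniformly random flips. Training does not preserve it in general, and weight sharing violates it. Our results are statements about distributions of networks, and they do not certify an individual trained model. They concern the mask at the center of the box, not the $\epsilon$-dependent mask of ETB. We prove a matching lower bound only in the regime of Theorem 5.

## B Proofs

Probability spaces are taken to be complete, so projections of Borel sets are measurable.

### B.1 States and Types

Fix $\theta$. For $(x,y)\in\mathbb R^n\times\mathbb R^N$, put $z_i=w_i^\top x+b_i+\sum_{j<i}c_{ij}y_j$. Call $(x,y)$ a *state* if $y_i\in\{0,z_i\}$ for all $i$. Its *output* is $Sx+b_0+\sum_ia_iy_i$.

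The *type* of a state is the word $\tau\in(\{0,1\}^2\cup\{*\})^N$ defined as follows.

- If $z_i=0$, then $\tau_i=*$.
- Otherwise $\tau_i=(d,t)$, where $d=y_i/z_i$. Here $t=0$ if $y_i=\max(z_i,0)$, and $t=1$ if $y_i=\min(z_i,0)$.

A type, or a state of that type, *fits the mask* $M$ if $d=M_i$ at every unstarred position $i$. It *fits the flip* $s$ if $t=s_i$ at every unstarred position $i$.

A state fits $M$ exactly when $y_i=M_iz_i$ for all $i$. So over each $x$ there is exactly one such state. It depends affinely on $x$, and its output is $\tilde g_M(x)$.

A state fits $s$ exactly when $y_i=(-1)^{s_i}\max((-1)^{s_i}z_i,0)$ for all $i$. Substituting $h_i=(-1)^{s_i}y_i$ gives the recursion (1) for the flipped parameters. So over each $x$ there is exactly one such state, and its output is $g_s(x)$. It depends continuously on $x$.

**Proof of Proposition 1.** A state with $q$ stars fits exactly $2^q$ masks and exactly $2^q$ flips. Hence each state over $x$ contributes its output equally often to the two lists.

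For the second claim, draw $s$ uniformly and independently of $\theta$. The flipped parameters then have the law of $\theta$. Given $\theta$ and $s_1,\dots,s_{i-1}$, the value $z_i$ at the fixed input is determined. Neuron $i$ of $g_s$ is active when $(-1)^{s_i}z_i>0$, and a fresh coin decides when $z_i=0$. In both cases it is active with conditional probability $1/2$. The activation pattern $M$ is therefore uniform and independent of $\theta$. Since flips do not change $\tilde g_M$, the claim follows. ∎

### B.2 The Rank Inequality

Say that $\tau'$ *refines* $\tau$ if $\tau'_i=\tau_i$ whenever $\tau_i\ne*$. Given a set $\mathcal P$ of types and a mask $M$, let $\mathcal G_M$ be the graph whose vertices are the types in $\mathcal P$ that fit $M$. Two distinct vertices are adjacent when one refines the other.

**Lemma 1.** *For every $\mathcal P\subseteq(\{0,1\}^2\cup\{*\})^N$,*
$$
\#\{s:\text{some }\tau\in\mathcal P\text{ fits }s\}\le\sum_M\beta_0(\mathcal G_M).
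$$
*The same holds with the roles of masks and flips exchanged.*

**Proof.** Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. For $\lambda\in\mathbb R$, define
$$
u_\lambda(d,t)=(1-\lambda)e_d+\lambda e_t .
$$
Let $I(\tau)$ be the set of starred positions of $\tau$. Put
$$
U_\tau=\bigotimes_{i\in I(\tau)}\mathbb R^2,\qquad U=\bigoplus_{\tau\in\mathcal P}U_\tau ,
$$
where the empty tensor product is $\mathbb R$.

Define $\Phi_\lambda:U\to(\mathbb R^2)^{\otimes N}$ on each $U_\tau$ by inserting the factor $u_\lambda(\tau_i)$ at every position $i\notin I(\tau)$.

For distinct $\tau',\tau\in\mathcal P$ with $\tau'$ refining $\tau$, define $\iota_\lambda:U_{\tau'}\to U_\tau$ by inserting $u_\lambda(\tau_i')$ at every $i\in I(\tau)\setminus I(\tau')$. Summing over all such pairs, set
$$
\partial_\lambda:\bigoplus_{(\tau',\tau)}U_{\tau'}\to U,\qquad \partial_\lambda(f)=f-\iota_\lambda f .
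$$
Inserting the factors in two stages gives the same tensor as inserting them at once. Hence $\Phi_\lambda\partial_\lambda=0$, and
$$
\operatorname{rank}\Phi_\lambda+\operatorname{rank}\partial_\lambda\le\dim U\qquad\text{for all }\lambda .
$$
The entries of both matrices are polynomials in $\lambda$. A minor that is nonzero for one value of $\lambda$ is nonzero for all but finitely many values. We can therefore choose $\lambda$ such that $\operatorname{rank}\Phi_\lambda\ge\operatorname{rank}\Phi_1$ and $\operatorname{rank}\partial_\lambda\ge\operatorname{rank}\partial_0$. This gives
$$
\operatorname{rank}\Phi_1\le\dim U-\operatorname{rank}\partial_0. \tag{5}
$$

It remains to identify the two sides. At $\lambda=1$ we have $u_1(d,t)=e_t$. So $\Phi_1$ sends the standard basis of $U_\tau$ to the tensors $e_{s_1}\otimes\dots\otimes e_{s_N}$ for which $\tau$ fits $s$. The left side of (5) is thus the number of flips that some type in $\mathcal P$ fits.

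At $\lambda=0$ we have $u_0(d,t)=e_d$. Index the standard basis of $U$ by the pairs $(\tau,M)$ such that $\tau$ fits $M$, where $(\tau,M)$ stands for $\bigotimes_{i\in I(\tau)}e_{M_i}\in U_\tau$. Then $\iota_0$ sends $(\tau',M)$ to $(\tau,M)$. So $\partial_0$ is an oriented incidence matrix of the disjoint union of the graphs $\mathcal G_M$. The rank of such a matrix is the number of vertices minus the number of components. The right side of (5) is thus $\sum_M\beta_0(\mathcal G_M)$.

Exchanging $d$ and $t$ proves the last assertion. ∎

**Proof of Proposition 2.** Let $Z$ be the set of states whose input-output pair lies in $\Omega$. Let $\mathcal P$ be the set of their types. By Section B.1, $X(g_s)$ is nonempty exactly when some type in $\mathcal P$ fits $s$.

Let $Z_M$ be the set of states in $Z$ that fit $M$. It is homeomorphic to $X(\tilde g_M)$, and its types are exactly the vertices of $\mathcal G_M$.

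Suppose $z_i\ne0$ at some state. At all nearby states, $z_i$ has the same sign and $y_i/z_i\in\{0,1\}$ has the same value. So the types of nearby states refine the type of the given state. Consequently, the map that sends a state in $Z_M$ to the component of $\mathcal G_M$ containing its type is locally constant. It is also onto, and therefore
$$
\beta_0(\mathcal G_M)\le\beta_0(X(\tilde g_M)).
$$
Lemma 1 now gives the first inequality. The second follows in the same way with masks and flips exchanged. ∎

### B.3 Sign-Symmetric Networks

**Proof of Theorem 1.** Under Assumption 1, each $g_s$ has the law of $g$. Divide the first inequality of Proposition 2 by $2^N$ and take expectations. This gives $\mathbb P(X(g)\ne\emptyset)\le\mathbb E\,\beta_0(X(\tilde g))$. If $\Omega$ is convex, then $X(\tilde g)$ is convex, so $\beta_0(X(\tilde g))$ is the indicator that it is nonempty. ∎

**Proof of Theorem 2.** Each $g_s$ is affine on at most $2^N$ closed polyhedra that cover $\mathbb R^n$. So $X(g_s)$ is a union of at most $2^N$ convex bodies inside a fixed bounded set. By inclusion-exclusion, its intrinsic volumes are bounded uniformly in $\theta$.

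Proposition 1 gives the identity of functions
$$
\sum_s\mathbf 1_{X(g_s)}=\sum_M\mathbf 1_{X(\tilde g_M)} .
$$
By Groemer's extension theorem, each $V_j$ defines a linear functional on the span of the indicators of convex bodies (Schneider & Weil, 2008, Section 14.4). Apply this functional, divide by $2^N$ and take expectations. This proves the first claim.

Since $\chi=1$ on nonempty convex bodies, the case $j=0$ is the equality in (3). The two inequalities in (3) follow by averaging the two inequalities of Proposition 2. ∎

**Proof of Corollary 1.** For part 1, apply (2) to the convex sets $\{\omega<u\}$.

For part 2, sum (2) over the open orthants. An affine map reaches at most $\sum_{i\le n}\binom mi$ of them, since this is the largest number of cells cut out by $m$ hyperplanes in $\mathbb R^n$.

For part 3, take $\Omega=\{\|x\|_2=1,\ \|v\|_2>u\}$, or its analogue with $<u$. In both cases $X(\tilde g)$ is the part of the unit sphere on which a quadratic form is positive. Shrink the coordinates belonging to non-positive eigenvalues to zero, and renormalize. This is a deformation retraction of $X(\tilde g)$ onto the unit sphere of a subspace. Hence $\beta_0(X(\tilde g))\le2$, and the second claim of Theorem 1 applies. ∎

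### B.4 Gaussian Networks

The linear part of $\tilde g$ is now
$$
J=W_{L+1}M_LW_L\cdots M_1W_1,
$$
where the $W_\ell$ are the weight matrices and the $M_\ell$ are independent uniform diagonal masks. Below, $Q$ and $Q'$ are independent Haar orthogonal matrices of the appropriate sizes.

**Proof of Theorem 3.** A point $v$ lies in $g(T)+K$ exactly when $T\cap g^{-1}(v-K)$ is nonempty. Apply (3) with $\Omega=T\times(v-K)$ and integrate over $v$. This proves the inequality and shows that the integral equals $\mathbb E\,\mathrm{vol}_m(JT+K)$.

The matrices $J$ and $QJ$ have the same law. The principal kinematic formula (Schneider & Weil, 2008, Section 5.1) therefore gives
$$
\mathbb E\,\mathrm{vol}_m(JT+K)=\sum_{j=0}^m\frac{j!\kappa_j\,(m-j)!\kappa_{m-j}}{m!\kappa_m}\;\mathbb EV_j(JT)\,V_{m-j}(K). \tag{6}
$$

Let $G$ be a standard Gaussian matrix with $b$ rows. The map $C\mapsto\mathbb EV_j(GC)$ is a continuous valuation on convex bodies. It is invariant under rigid motions and homogeneous of degree $j$. By Hadwiger's theorem it is a multiple of $V_j(C)$.

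To find the multiple, take $C$ to be a unit $j$-cube. If $b<j$, the multiple is zero. Otherwise, Gram–Schmidt shows that $V_j(GC)$ is a product of independent chi variables with $b,b-1,\dots,b-j+1$ degrees of freedom. Its mean is
$$
2^{j/2}\,\Gamma\big(\tfrac{b+1}2\big)\big/\Gamma\big(\tfrac{b-j+1}2\big),
$$
and its second moment is $b(b-1)\cdots(b-j+1)$.

A masked layer of width $k$ has $b\sim\mathrm{Bin}(k,1/2)$ nonzero rows and scale $\sqrt{2/k}$. It therefore multiplies the expected $V_j$ by $\mu_j(k)$. Conditioning layer by layer, we obtain
$$
\mathbb EV_j(JT)=2^{j/2}\frac{\Gamma(\frac{m+1}2)}{\Gamma(\frac{m-j+1}2)}\,V_j(T)\prod_{\ell=1}^L\mu_j(k_\ell).
$$
Substitute this into (6) and use $q!\kappa_q=2^q\pi^{(q-1)/2}\Gamma(\frac{q+1}2)$ for $q=m$ and $q=m-j$. This gives the stated sum.

Lastly, $\mu_j(k)=0$ for $j>k$. For $j\le k$, Jensen's inequality gives
$$
\mu_j(k)^2\le\Big(\frac2k\Big)^j\,\mathbb E\big[b(b-1)\cdots(b-j+1)\big]=\prod_{i=0}^{j-1}\Big(1-\frac ik\Big)\le e^{-j(j-1)/(2k)}. \qquad ∎
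$$

For the remaining proofs we use the following facts (Schneider & Weil, 2008; Amelunxen et al., 2014). Let $C,C'\subset\mathbb R^d$ be closed convex cones, where $C$ is not a subspace.

**(F1)** The conic kinematic formula states that
$$
\mathbb P(QC\cap C'\ne\{0\})=2\sum_{i+j-d\in\{1,3,5,\dots\}}v_i(C)v_j(C').
$$
Up to a null set, this is also the event that the relative interiors meet. If $C'$ is a subspace of codimension $q$, the right side is $2\sum_{i\ge0}v_{q+1+2i}(C)$.

**(F2)** Let $C'$ be a subspace of codimension $q$, and put $\Delta=4\exp\big(-\frac{\lambda^2}{8(\delta(C)+\lambda)}\big)$ for $\lambda\ge0$. The probability in (F1) is at most $\Delta$ if $q\ge\delta(C)+\lambda$. It is at least $1-\Delta$ if $q\le\delta(C)-\lambda$.

**(F3)** The statistical dimension is additive over products, and it equals $d/2$ for an orthant. Moreover, $w^2\le\delta(C)\le w^2+1$, where $w=\mathbb E\max\{\zeta^\top x:x\in C,\ \|x\|_2=1\}$ and $\zeta\sim\mathcal N(0,I_d)$.

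**Proof of Theorem 4.** For an $m\times n$ matrix $\Sigma$, put
$$
P(\Sigma)=\mathbb P(Q\Sigma Q'T\cap K\ne\emptyset).
$$
The law of $J$ is invariant under rotations on both sides. By Theorem 1, the left side of (4) is thus at most $\mathbb EP(J)$.

We first show that $P$ is constant on matrices of full rank. This step is a form of an invariance lemma of Amelunxen et al. (2020). Let $C$ be a relatively open convex cone that does not contain the origin. Let $\gamma_j(C)$ be the probability that $C$ meets a uniform $j$-dimensional subspace $E_j$. By the subspace case of (F1), each $v_i(C)$ with $i\ge1$ is a fixed linear combination of the $\gamma_j(C)$. By the general case, so is the probability that $QC$ meets a fixed open convex cone. It therefore suffices to check the following two cases.

- *Case $m\ge n$.* Take $C=\Sigma Q'T$, which $Q$ rotates against $K$. The preimage $\Sigma^{-1}E_j$ has dimension $\max(j+n-m,0)$ almost surely. Averaging over $Q'$ gives $\mathbb E\gamma_j(C)=\gamma_{\max(j+n-m,0)}(T)$.
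- *Case $m<n$.* Take the preimage $C=\Sigma^{-1}(Q^\top K)$, which $Q'^\top$ rotates against $T$. The image $\Sigma E_j$ has dimension $\min(j,m)$ almost surely. Averaging over $Q$ gives $\mathbb E\gamma_j(C)=\gamma_{\min(j,m)}(K)$.

Neither value depends on $\Sigma$. So $P$ equals a constant $P_0$ on matrices of full rank.

Since $K$ is open, the event defining $P(\Sigma)$ is an open condition on $\Sigma$ for fixed $Q,Q'$. By Fatou's lemma, $P$ is lower semicontinuous. Matrices of full rank are dense, so $P\le P_0$ everywhere.

Almost surely, $E$ is the graph of an $m\times n$ matrix of full rank. The law of this matrix is invariant under rotations on both sides. Hence $\mathbb P(E\cap(T\times K)\ne\emptyset)=P_0$, which proves the inequality in (4). The equality is (F1) with $q=m$. The tail bound follows from (F2) and (F3), because $\delta(T\times K)+\lambda\le m$. ∎

The proof also shows that (4) is an equality when $g$ is replaced by a standard Gaussian matrix.

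**Proof of Theorem 5.** By homogeneity and symmetry, we may take $\|x_0\|_2=1$ and let the target be the positive orthant $K$.

Let $T$ be the cone generated by the interior of $B$. Since $g$ is continuous and positively homogeneous, $p=\mathbb P(g(T)\cap K\neq\emptyset)$. All points of $B$ have norm in $[1-r,1+r]$, and
$$
\max_{x\in B}\zeta^\top x=\zeta^\top x_0+\epsilon\|\zeta\|_1 .
$$
Since $r\to0$ and $r^2n\to\infty$, the width of $T$ in (F3) is $(1+o(1))r\sqrt{2n/\pi}$. Therefore
$$
\delta(T)+\delta(K)=\Big(\frac2{\pi\alpha}+\frac12+o(1)\Big)m. \tag{7}
$$
Part 1 now follows from Theorem 4. We prove part 2 in three steps. Implied constants may depend on $L$ and $\alpha$.

*Step 1: the wide limit.* Conditionally on the hidden layers, $g$ is a Gaussian process. Apply the law of large numbers to the hidden inner products, one layer at a time. As the widths grow, the finite-dimensional laws of $g$ converge to those of a process $g_\infty$ with $m$ independent centered Gaussian coordinates.

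Each coordinate has covariance $\|x\|_2\|x'\|_2\,\xi(\cos\phi)$, where $\phi$ is the angle between $x$ and $x'$. By Cho & Saul (2009), $\xi(\cos\phi)=\cos\phi_L$, where
$$
\phi_0=\phi,\qquad\pi\cos\phi_{\ell+1}=\sin\phi_\ell+(\pi-\phi_\ell)\cos\phi_\ell .
$$
Hence $\xi'(\cos\phi)=\prod_{\ell<L}(1-\phi_\ell/\pi)=1-O(\phi)$. The function $\xi(\cos\phi)-\cos\phi$ and its first two derivatives in $\phi$ are $O(\phi^3)$, $O(\phi^2)$ and $O(\phi)$. So the covariance is $C^2$ near $(x_0,x_0)$, and its mixed Hessian at that point is the identity.

It follows that $g_\infty$ has a mean-square Jacobian $G$ at $x_0$, and that $G$ is a standard Gaussian matrix. Fix $x\in B$, let $\phi=O(r)$ be its angle with $x_0$, and put $q=\cos\phi$. Differentiating the covariance and applying Gaussian regression gives
$$
g_\infty(x)=\xi'(q)\,Gx+\|x\|_2\big(\xi(q)-q\xi'(q)\big)Gx_0+\nu(x), \tag{8}
$$
where the centered Gaussian process $\nu$ is independent of $G$. The two coefficients in (8) are $1-O(r)$ and $O(r)$. Each coordinate of $\nu(x)$ has variance at most
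$$
\mathbb E\big(g_\infty(x)-Gx\big)_1^2=2\|x\|_2^2\Big[(1-\xi'(q))(1-q^2)-q(\xi(q)-q)\Big]=O(r^3).
$$

*Step 2: a linear attack with a margin.* Choose $\eta\in(0,1)$ with $\alpha<(4/\pi)(1-\eta)^2$. Let $T'$ be the cone generated by the open box of radius $(1-\eta)\epsilon$. As in (7), $\delta(T')+\delta(K)$ is $O(m)$ and exceeds $m$ by a positive multiple of $m$. Apply (F2) and the equality case of (4). With probability $1-o(1)$, the smaller box contains a point $x_1$ with $Gx_1>0$.

For $t>0$, put $x_2=t\,G^\top(GG^\top)^{-1}\mathbf 1_m$, so that $Gx_2=t\mathbf 1_m$. Since $m=o(n)$, the smallest singular value of $G$ is at least $\sqrt n/2$ with probability $1-o(1)$. In that case $\|x_2\|_2\le2t\sqrt{m/n}$. The direction of $x_2$ is uniform, so with probability $1-o(1)$,
$$
\|x_2\|_\infty\le3\|x_2\|_2\sqrt{\frac{\log n}n}=O\big(t\epsilon\sqrt{\log n}\big).
$$
Choose $t=c\eta/\sqrt{\log n}$ with $c$ small enough that this is at most $\eta\epsilon$. Then $x_1+x_2$ lies in the interior of $B$ and satisfies $G(x_1+x_2)>t\mathbf 1_m$. These conditions are open. So we may select a rational point $x^*$ that satisfies them, as a measurable function of $G$.

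*Step 3: back to the network.* Condition on $G$ and evaluate (8) at $x^*$. With probability $1-o(1)$, every coordinate satisfies
$$
g_\infty(x^*)_i\ge(1-O(r))\,t-O\big(r\sqrt{\log m}\big)>0,
$$
because $r\log n\to0$. Thus, with probability $1-o(1)$, the process $g_\infty$ maps some rational point of $B$ into $K$.

This event is an increasing union of open events that each involve finitely many points. By the portmanteau theorem, $\liminf_{k_1,\dots,k_L\to\infty}p$ is at least its probability. ∎
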